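# Diversity, Essential Phase, and the Optimal Rate of Synchronization under a Uniform LTI Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast one linear time-invariant controller can synchronize $n$ heterogeneous discrete-time agents over a strongly connected directed graph. The agents have $m$ inputs and outputs, share their persistent modes, and may have exponentially stable nonlinear parts. Suppose that their residues can be aligned to a phase $\alpha<\pi/2$, and that the graph has essential phase $\phi$ and normalized spectral gap at least $1/\kappa$. Under fixed bounds on the agent data, we construct a controller of order $O(m\log^2\kappa)$ that attains the rate $c\kappa^{-\beta}$, independently of $n$, where
$$\beta=\frac{\pi}{2(\pi-\alpha-\phi)}.$$
The main result is a converse for each individual graph. Assume that $\alpha>0$, and that either some mode is nonreal and $m\ge2$, or $m,n\ge4$. When the coupling strength ranges over a factor $\kappa$, the best exponent that a controller can guarantee for all such agents tends to $\beta$ as the bounds on the agent data are relaxed. Under the same assumptions, each low gain design fails for some such agents once $\alpha+\phi>\pi/2$. For strongly connected graphs, this answers the question of Mao, Wang, Chen and Qiu whether their phase condition is in any sense necessary. If some mode is nonreal, the rate is also optimal up to a constant on a suitable network that the designer knows completely.

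## I. Introduction

Synchronization of coupled systems underlies power grids, vehicle formations and distributed computation. In a large network, one would like to use few distinct controllers and still reach agreement quickly. How far this is possible depends on how different the agents are and on how they are connected.

For identical agents, the network splits along the eigenvalues of the Laplacian, and its speed has been studied extensively. Let $\kappa$ be the ratio of the largest in-degree to the spectral gap. On an undirected graph, a static protocol needs on the order of $\kappa$ steps, and memory reduces this to $\sqrt\kappa$ [6], [7]. On general directed graphs, lower bounds linear in the inverse gap are known for decentralized optimization [8]. In general, the possible acceleration depends on the shape of a region containing the spectrum [9], [10]. Consensus of identical agents has also been treated through gain and phase margins [11].

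Heterogeneous multivariable agents admit no such splitting. Matrix phases [3], [4] provide a substitute, and have led to sufficient conditions for synchronization [2], [5]. Mao, Wang, Chen and Qiu [1] introduced the diversity of a set of matrices. They proved that a uniform low gain controller synchronizes a strongly connected network if, at each persistent mode, the set $\mathcal N$ of residues of the agents satisfies
$$\mathrm{div}(\mathcal N)+\phi_{\rm ess}(L)<\pi/2, \tag{1}$$
where $\phi_{\rm ess}(L)$ is the essential phase of the Laplacian. They asked whether their condition is necessary in some sense, and expected that it is. There is a reason for doubt. The essential phase is defined by diagonal scaling, and the analogous scaling bound for gains is conservative beyond three blocks [12].

In this paper, we show that the sum in (1) determines the optimal speed of synchronization through the function
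$$\beta(\psi)=\frac{\pi}{2(\pi-\psi)},\qquad 0\le\psi<\pi .$$
All graphs are strongly connected, and all controllers are linear time-invariant (LTI).

1. Consider agents aligned to phase $\alpha$, with bounded data, on graphs of essential phase at most $\phi$. An explicit controller attains the rate $c\kappa^{-\beta(\alpha+\phi)}$, whether or not (1) holds (Theorem 1).
2. Suppose that $\alpha>0$, and that either some mode is nonreal and the agents have at least two channels, or there are at least four channels and four agents. Then on *every* graph, $\beta(\alpha+\phi_{\rm ess}(L))$ is the exact exponent in the worst case over agents and coupling strengths (Theorem 2). Hence $\alpha+\phi_{\rm ess}(L)<\pi/2$ is necessary and sufficient for an exponent below one.
3. Under the same assumptions, each low gain design fails for some agents of phase $\alpha$ if $\alpha+\phi_{\rm ess}(L)>\pi/2$ (Theorem 3).
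4. If some mode is nonreal, there are networks on which even a uniform controller designed with complete knowledge improves on Theorem 1 by at most a constant factor (Theorem 4).

Several ingredients are classical. A loop gain of fractional slope is Bode's ideal cutoff [13]. Conformal mapping gives the limits of gain and phase margins [14], and through them limits on convergence rates [15]. For a scalar problem whose spectrum fills a sector, $\beta$ is the corner exponent of the potential theory surveyed in [9]. What is new is that, for heterogeneous multivariable agents, the relevant angle is exactly $\alpha+\phi_{\rm ess}(L)$, graph by graph and against all matrix controllers. The reason is that a second channel, held near consensus, can move phase freely between the agents (Lemma 3).

Section II collects preliminaries, and Section III formulates the problem. Section IV reviews diversity and essential phase and proves the key matrix lemma. Section V states the main results, Section VI gives an example, and Section VII concludes. The theorems are proved in the appendices.

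We write $A'$, $A^*$, $\|A\|$ and $\rho(A)$ for the transpose, conjugate transpose, spectral norm and spectral radius, and put $\mathrm{Re}\,A=(A+A^*)/2$. The numerical range is $W(A)=\{x^*Ax:\|x\|=1\}$. The closed sector $\{te^{j\vartheta}:t\ge0,\ |\vartheta|\le\theta\}$ is denoted by $\Sigma_\theta$. Powers take principal values.

## II. Preliminaries

### A. Graph theory

Throughout, $L$ is the Laplacian of a strongly connected directed graph with $n\ge2$ nodes and weights $a_{ik}\ge0$, so that $(Lx)_i=\sum_k a_{ik}(x_i-x_k)$. Let $v$ be the positive vector with $v'L=0$ and $\sum_i v_i=1$. Stacked vectors $x,y\in(\mathbb C^m)^n$ carry the inner product
$$\langle x,y\rangle=\sum_i v_i\,x_i^*y_i$$
and its norm. We write $L$ for $L\otimes I_m$, and $H$ for $I_n\otimes H$ when $H$ is $m\times m$. These two operators commute.

The matrix $\Pi=I-\mathbf 1v'$ is the orthogonal projection onto the vectors of zero $v$-mean, which form the range of $L$. We have $L=L\Pi=\Pi L$ and
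$$\mathrm{Re}\langle x,Lx\rangle=\tfrac12\sum_{i,k}v_ia_{ik}\|x_i-x_k\|^2\ \ge\ \mathrm{gap}(L)\,\|\Pi x\|^2,$$
where $\mathrm{gap}(L)>0$ denotes the best constant. Consequently $\|Lx\|\ge\mathrm{gap}(L)\|\Pi x\|$. If all $L_{ii}\le1$, then $I-L$ is stochastic with stationary distribution $v$, so $\|L\|\le2$.

### B. Nonlinear systems and exponential stability

For a signal on $t\ge0$ and a number $r\ge0$, let
$$\|u\|_{r,T}^2=\sum_{t=0}^Te^{2rt}\|u(t)\|^2,\qquad \|u\|_r=\|u\|_{r,\infty}.$$
A causal, possibly nonlinear system $\Delta$ has *$r$-gain* at most $\gamma$ if $\|\Delta u\|_{r,T}\le\gamma\|u\|_{r,T}$ for all $u$ and $T$. By summation by parts, the same bound then holds for every smaller $r$. A proper rational system has finite $r$-gain exactly when it has no pole in $|z|\ge e^{-r}$, and the gain is then the supremum of its norm there.

## III. Problem formulation

We use the model of [1]. The persistent modes form a finite nonempty subset $\mathcal Z$ of the unit circle that is closed under conjugation. Agent $i$ has $m$ inputs and $m$ outputs, and is given by
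$$P_i=\bar P_i+\Delta_i,\qquad \bar P_i(z)=\sum_{\zeta\in\mathcal Z}\frac{N_{\zeta i}}{z-\zeta}.$$
The residues are nonsingular, with $N_{\bar\zeta i}=\overline{N_{\zeta i}}$. The stable part $\Delta_i$ may be nonlinear.

Each agent has a proper real rational controller $C_i(z)$. The controller is *uniform* if all $C_i$ are equal. With $P=\mathrm{diag}\{P_i\}$ and $C=\mathrm{diag}\{C_i\}$, the network is
$$y=Pu+w_2,\qquad u=w_1-CLy. \tag{2}$$

**Definition 1.** The network *synchronizes at rate* $r\ge0$ if (2) is well posed and there is a constant $M$ such that, for all $w_1,w_2$,
$$\|u\|_r+\|\Pi y\|_r\le M(\|w_1\|_r+\|w_2\|_r).$$

A finitely supported $w_1$ sets the initial conditions. The differences $y_i(t)-y_k(t)$ are then $o(e^{-rt})$.

**Problem 1.** Find the largest rate that a uniform controller can guarantee, in terms of the diversity of the agents and the essential phase and spectral gap of the graph.

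## IV. Matrix diversity and network symmetry

### A. Simultaneous alignment

Let $0\le\alpha<\pi/2$. Following [1], nonsingular matrices $N_1,\dots,N_n$ are *$\alpha$-alignable* if some nonsingular $K$ satisfies $W(N_iK)\subset\Sigma_\alpha$ for all $i$. Their *diversity* is the infimum of such $\alpha$, or $\pi/2$ if there is none. A statement about rates also needs bounds on magnitudes. For $\chi\ge1$, let
$$\mathcal M(\alpha,\chi)=\{A:\ W(A)\subset\Sigma_\alpha,\ \ \mathrm{Re}\,A\ge I/\chi,\ \ \|A\|\le\chi\}.$$

**Definition 2.** An agent with residues $N_\zeta$ and stable part $\Delta$ is *$(\alpha,\chi)$-aligned* by matrices $K_\zeta=\overline{K_{\bar\zeta}}$ if $\Delta$ has $(1/\chi)$-gain at most $\chi$ and, for all $\zeta\in\mathcal Z$,
$$N_\zeta K_\zeta\in\mathcal M(\alpha,\chi),\qquad \|N_\zeta\|\le\chi,\qquad\|K_\zeta\|\le\chi .$$
The agents aligned by $K_\zeta=I$ form the class $\mathcal P(\alpha,\chi)$.

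This class grows with $\chi$, and its members have diversity at most $\alpha$ at each mode.

Conversely, take finitely many agents whose diversity is below $\alpha$ at each mode and whose stable parts have finite $r$-gain for some $r>0$. For large $\chi$, they are $(\alpha,\chi)$-aligned by common matrices. Indeed, a nonsingular $A$ with $W(A)\subset\Sigma_\alpha$ has $\mathrm{Re}\,A>0$, and at a real mode an aligning matrix $K$ can be replaced by $(K+\bar K)/2$.

### B. Network symmetry

The essential phase $\phi_{\rm ess}(L)$ is the infimum, over positive diagonal $D$, of the largest phase of $D^{-1}LD$. The optimal scaling is known, and gives the following description.

**Lemma 1 ([4]; see also [1]).** $\phi_{\rm ess}(L)$ is the smallest $\phi$ such that $\langle x,Lx\rangle\in\Sigma_\phi$ for all $x\in\mathbb C^n$.

The inclusion extends to stacked vectors by summation. Since the gap is positive, $\phi_{\rm ess}(L)<\pi/2$. Let $\mathcal L(\phi,\kappa)$ be the set of Laplacians of any size with
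$$L_{ii}\le1\ \text{ for all } i,\qquad \mathrm{gap}(L)\ge1/\kappa,\qquad\phi_{\rm ess}(L)\le\phi .$$

### C. Exactness of the essential phase

We first complete a partially specified matrix without enlarging its phases.

**Lemma 2.** Let $0<\alpha<\pi/2$ and $U,Y\in\mathbb C^{m\times k}$. If $W(U^*Y)$ lies in the interior of $\Sigma_\alpha$, then
$$N=Y(Y^*U)^{-1}Y^*+I-U(U^*U)^{-1}U^*$$
satisfies $NU=Y$, and $W(N)$ lies in the interior of $\Sigma_\alpha$.

*Proof.* The inverses exist because $0\notin W(U^*Y)$, and $NU=Y$ is immediate. For $x\ne0$, put $y=(Y^*U)^{-1}Y^*x$. Then
$$x^*Nx=y^*U^*Yy+\mathrm{dist}(x,\mathrm{range}\,U)^2 .$$
If the second term vanishes, then $x=Uy$, so $y\neq0$. In every case the sum lies in the interior of the sector. ∎

Lemma 1 concerns a sum over the nodes. The individual terms of an extremal sum may have very different phases, whereas an instability needs a phase relation at every node. The next lemma closes this gap. Below, $N=\mathrm{diag}\{N_1,\dots,N_n\}$.

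**Lemma 3.** Let either $\mathbb F=\mathbb C$ and $m\ge2$, or $\mathbb F=\mathbb R$ and $m,n\ge4$. Let $0<\alpha<\pi/2$, $0<\psi'<\alpha+\phi_{\rm ess}(L)$ and $\delta>0$. There is $\chi_0$ with the following property. If $H\in\mathbb C^{m\times m}$, $\|H\|\le1$, and $W(-H)$ contains a point of $\Sigma_{\psi'}$ of modulus at least $\delta$, then $LN+H$ is singular for some
$$N_1,\dots,N_n\in\mathcal M(\alpha,\chi_0)\cap\mathbb F^{m\times m}.$$

*Proof.* Write $\phi=\phi_{\rm ess}(L)$, and let $-\xi^*H\xi$ be the given point, with $\|\xi\|=1$. Choose $\vartheta\in[-\phi,\phi]$ such that $\gamma=-e^{j\vartheta}\xi^*H\xi$ lies in the interior of $\Sigma_\alpha$.

*Step 1: a vector on the graph.* There is $x\in\mathbb C^n$ with
$$\langle Lx,x\rangle=e^{j\vartheta},\qquad\text{and, if }\mathbb F=\mathbb R,\qquad\sum_iv_i(Lx)_ix_i=0. \tag{3}$$
For the first condition, note that the nonzero vectors in the range of $\Pi$ form a connected set on which $\arg\langle Lx,x\rangle$ attains $\pm\phi$.

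For the second, split $\mathrm{diag}\{v\}L=L_s+L_a$ into its real symmetric and antisymmetric parts. The condition reads $x'L_sx=0$. The form $L_s$ is positive definite on the range of $\Pi$, which has dimension $n-1\ge3$. The nonzero solutions in this range have real and imaginary parts that are $L_s$-orthogonal and of equal length. They therefore form a nonempty connected set.

If $\phi=0$, any of them will do after scaling. If $\phi>0$, a vector attaining an extreme phase maximizes a Rayleigh quotient, and so satisfies $L_ax=\pm j\tan\phi\,L_sx$. Multiplying by $x'$ gives $x'L_sx=0$. Hence $\pm\phi$ are attained on the connected set, and so is $\vartheta$.

*Step 2: equalizing the phases.* Choose a unit vector $f\in\mathbb C^m$ with $\xi^*f=0$. If $\mathbb F=\mathbb R$, take $f=(f_1+jf_2)/\sqrt2$, with $f_1,f_2$ real, orthonormal, and orthogonal to the real and imaginary parts of $\xi$. Then also $\xi'f=f'f=0$.

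Define $q_i$ in the span of $f$, or of $f$ and $\bar f$ if $\mathbb F=\mathbb R$, by
$$q_i^*f=\gamma+\overline{(Lx)_i}\,x_i\,\xi^*H\xi,\qquad\text{and, if }\mathbb F=\mathbb R,\qquad q_i'f=(Lx)_i\,x_i\,\xi'H\xi .$$
By (3), the right-hand sides have zero $v$-mean. Thus $q=Lp$ for some stacked vector $p$. For $t>0$, put
$$X_i=x_i\xi+tp_i,\qquad U=LX,\qquad Y_i=f/t-HX_i .$$
Then $LY=-HU$ and $U_i=(Lx)_i\xi+tq_i$. As $t\to0$, at every node,
$$U_i^*Y_i=\gamma+O(t),\qquad\text{and, if }\mathbb F=\mathbb R,\qquad U_i'Y_i=O(t).$$

*Step 3: the matrices.* Fix a small $t$. If $\mathbb F=\mathbb C$, apply Lemma 2 to $U_i$ and $Y_i$. If $\mathbb F=\mathbb R$, apply it to $[U_i\ \bar U_i]$ and $[Y_i\ \bar Y_i]$, for which
$$[U_i\ \bar U_i]^*[Y_i\ \bar Y_i]=\mathrm{diag}\{\gamma,\bar\gamma\}+O(t).$$
The resulting $N_i$ is real, because conjugation only swaps the two columns. In both cases $NU=Y$, so $(LN+H)U=0$ with $U\ne0$.

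With $X,f,t$ held fixed, the same formulas work for all nearby $H$, and give matrices $N_i$ that depend continuously on $H$. The set of admissible $H$ is compact, so one $\chi_0$ suffices. ∎

## V. Synchronization controller design and its limits

### A. A controller of fractional slope

The following result is proved in Appendix II.

**Theorem 1.** Let $\alpha,\phi\in[0,\pi/2)$, $\chi\ge1$ and $\beta=\beta(\alpha+\phi)$. There are $c,G>0$, depending only on $\alpha,\phi,\chi,\mathcal Z$, such that for each $\kappa\ge2$ there are stable, strictly proper scalar filters $k_\zeta(z)$ of degree at most $G\log^2\kappa$ with the following property. If $L\in\mathcal L(\phi,\kappa)$ and each agent $i$ is $(\alpha,\chi)$-aligned by matrices $K_{\zeta i}$, then the real controllers
$$C_i(z)=\sum_{\zeta\in\mathcal Z}k_\zeta(z)K_{\zeta i}$$
synchronize the network at rate $c\kappa^{-\beta}$, with $M\le G\kappa^{1+2\beta}$.

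Agents that share their aligning matrices share their controller. Common matrices thus give a uniform controller. In the clustered architecture of [1], only the diversity within each cluster enters the exponent. No constant depends on $n$.

**Remark 1.** If the $\Delta_i$ only have $0$-gain at most $\chi$, as in [1], the same proof gives synchronization at rate $0$. So on a strongly connected graph, diversity below $\pi/2$ at each mode already suffices for synchronization by a uniform controller.

### B. The exact exponent on every graph

In this subsection we assume:

**(D)** Either $\mathcal Z$ contains a nonreal mode and $m\ge2$, or $m\ge4$ and $n\ge4$.

The second alternative includes consensus, where $\mathcal Z=\{1\}$.

Fix a Laplacian $L$, scaled so that all $L_{ii}\le1$. Let $r^*(L,\alpha,\chi,\kappa)$ be the supremum of the rates at which one uniform controller synchronizes all networks with agents in $\mathcal P(\alpha,\chi)$ and Laplacian $\mu L$, $1/\kappa\le\mu\le1$. The controller may be unstable and of any order, and may depend on $L,\alpha,\chi,\kappa$.

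**Theorem 2.** Assume (D), let $0<\alpha<\pi/2$, and put $\beta=\beta(\alpha+\phi_{\rm ess}(L))$. For every $b<\beta$ and every sufficiently large $\chi$, there are $c,G>0$ such that
$$c\,\kappa^{-\beta}\ \le\ r^*(L,\alpha,\chi,\kappa)\ \le\ G\,\kappa^{-b}$$
for all large $\kappa$. The upper bound holds even if the agents are required to be linear.

The proof is in Appendix III. Since $\beta(\psi)<1$ exactly when $\psi<\pi/2$, we obtain a first sense in which (1) is necessary.

**Corollary 1.** Under the assumptions of Theorem 2, the following are equivalent.

1. $\alpha+\phi_{\rm ess}(L)<\pi/2$.
2. There is $b<1$ such that, for each $\chi$, $r^*(L,\alpha,\chi,\kappa)\ge\kappa^{-b}$ for all large $\kappa$.

A second sense concerns the controllers $\epsilon K(z)$ of [1]. There, $K(z)$ is built from the aligning matrices, and the admissible range of $\epsilon$ may depend on the agents.

**Theorem 3.** Assume (D), let $0<\alpha<\pi/2$, and suppose that $\alpha+\phi_{\rm ess}(L)>\pi/2$. For every stable real rational $K(z)$, there are agents with $\Delta_i=0$ and $W(N_{\zeta i})\subset\Sigma_\alpha$ for all $\zeta,i$, such that the uniform controller $\epsilon K(z)$ fails to synchronize them for all sufficiently small $\epsilon>0$.

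Thus, under (D), there is no graph on which the threshold $\pi/2$ can be raised by a low gain design that knows the graph and the aligning matrices.

**Remark 2.** In a graph that only has a spanning tree, the component formed by the roots evolves on its own. The negative statements above apply to that component when it has at least two agents and satisfies (D). We make no claim about the other components, or about low gain designs at equality in (1).

### C. Completely known networks

In Theorem 2 the controller is chosen before the agents. The next result, proved in Appendix IV, reverses this order and removes the loss in the exponent, for a specially chosen graph.

**Theorem 4.** Suppose that $\mathcal Z$ contains a nonreal mode. Let $m\ge1$, $\alpha,\phi\in[0,\pi/2)$ and $\beta=\beta(\alpha+\phi)$. There are $\chi$ and $G$ such that, for every large $\kappa$, some network with $L\in\mathcal L(\phi,\kappa)$ and linear agents in $\mathcal P(\alpha,\chi)$ is not synchronized at rate $G\kappa^{-\beta}$ by any uniform controller.

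## VI. Example

Consider the balanced graph with
$$L=\begin{bmatrix}1&-1&0&0\\-\frac12&1&-\frac12&0\\0&0&1&-1\\-\frac12&0&-\frac12&1\end{bmatrix}.$$
On the orthogonal subspaces of vectors $(a,b,a,b)$ and $(a,b,-a,-b)$, it acts as
$$\begin{bmatrix}1&-1\\-1&1\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}1&-1\\0&1\end{bmatrix}.$$
The spectrum $\{0,1,1,2\}$ is real, as for an undirected graph. However, the numerical range of the second block is the disk of radius $1/2$ about $1$, so $\phi_{\rm ess}(L)=\pi/6$. Under (D), the exponent is $3\pi/(5\pi-6\alpha)$. It tends to $3/5$ as $\alpha\to0$, equals $1$ at $\alpha=\pi/3$, and tends to $3/2$ as $\alpha\to\pi/2$.

For the extremal vector $x=(1,e^{j\pi/3},-1,-e^{j\pi/3})$, the terms $\overline{(Lx)_i}x_i$ have phases $\pi/3,0,\pi/3,0$. The second channel in Lemma 3 brings all four close to $\pi/6$.

That channel is needed. For $m=1$ and some $\alpha>\pi/3$, every nonzero eigenvalue of $NL$ has positive real part whenever all $N_i\in\Sigma_\alpha\setminus\{0\}$. Hence Lemma 3 is false for $m=1$.

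To see this, suppose the contrary along a sequence $\alpha\downarrow\pi/3$. Take eigenpairs $NLx=\lambda x$ with $\|\Pi x\|=1$ and, after conjugation, $\arg\lambda\in[\pi/2,\pi]$. The terms $\bar x_i(Lx)_i$ have phases within $\alpha$ of $\arg\lambda$, and their mean is bounded and lies in $\Sigma_{\pi/6}$. Hence $\arg\lambda\to\pi/2$, and the terms are bounded. So is $x$, because $\|Lx\|$ is bounded below.

In a limit, the nonzero terms have phases in $[\pi/6,5\pi/6]$, and therefore all have phase $\pi/6$. This forces $x=c\mathbf 1+(a,b,-a,-b)$ with $b\ne0$. But the second and fourth terms then add up to $2|b|^2$, which has phase zero, a contradiction.

## VII. Conclusion

On a strongly connected graph, and under (D), the sum of the diversity and the essential phase determines the worst-case exponent of the synchronization rate under a uniform LTI controller. The value $\pi/2$ found in [1] is where this exponent crosses one, and where low gain design stops working.

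The corresponding laws remain to be found for follower components, for the small dimensions excluded by (D), and for time-varying controllers.

## Appendix I. Useful lemmas

The first lemma is an approximation of Newman type [16]. We include a short proof.

**Lemma 4.** Fix $0<a\le2$. For $0<\tau\le1/2$, there is a real rational function $q$ of degree $O(\log^2(1/\tau))$, with poles in $(-\infty,0]$, such that $|\sigma^aq(\sigma)-1|\le\tau$ whenever $\mathrm{Re}\,\sigma\ge0$ and $\tau/2\le|\sigma|\le4$.

*Proof.* Integer powers are rational, so assume $0<a<1$. Then
$$\sigma^{-a}=\frac{\sin\pi a}{\pi}\int_0^\infty\frac{t^{-a}}{t+\sigma}\,dt,\qquad |t+\sigma|\ge\max\{t,\tau/2\}.$$
The part outside $[2^{-k},2^k]$ contributes $O(2^{-k(1-a)}/\tau+2^{-ka})$. On each remaining dyadic interval $[T/2,T]$, keep $k$ terms of
$$\frac1{t+\sigma}=\sum_{l\ge0}\frac{(T-t)^l}{(T+\sigma)^{l+1}}.$$
The ratio of this series has modulus at most $1/2$, so the total truncation error is $O(2^{-k}/\tau)$. The resulting function has degree at most $2k^2$. Take $k$ to be a large multiple of $\log(1/\tau)$. ∎

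**Lemma 5.**

(a) For some positive diagonal $D=\mathrm{diag}\{d_i\}$, the matrix $LD$ has the eigenvalue $1$.

(b) There are a finite set $\mathcal S$ of real positive definite $m\times m$ matrices and $c_0>0$ such that $\max_{S\in\mathcal S}\rho(SH)\ge c_0\|H\|$ for all $H\in\mathbb C^{m\times m}$.

*Proof.* (a) At $t=0$, the matrix $L\,\mathrm{diag}\{1,t,\dots,t\}$ has the simple eigenvalue $L_{11}>0$. It stays real and positive for small $t>0$. Now rescale.

(b) Suppose that $SH$ is nilpotent for every real positive definite $S$. From $\mathrm{tr}\,SH=0$ we get $H'=-H$. For $S=\mathrm{diag}\{s_i\}$ we then get $0=\mathrm{tr}(SH)^2=-\sum_{i,k}s_is_kH_{ik}^2$, so $H=0$. The claim follows from continuity of $\rho$ and compactness of the unit sphere. ∎

**Lemma 6 ([17]; see [18, Sec. 3.10]).** The holomorphic maps from a disk to complex projective space $\mathbb P^m$ that omit $2m+1$ fixed hyperplanes in general position form a normal family of maps into $\mathbb P^m$.

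## Appendix II. Proof of Theorem 1

**The filters.** Put $a=1/\beta\in(0,2]$, so that $a\pi/2=\pi-\alpha-\phi$. We choose, in this order, a large $\Gamma\ge1$, a small $s_0$ and a small $\epsilon$, all independent of $\kappa$ and $n$. We require
$$2\Gamma s_0\le\min\{a,1\},\qquad\Gamma(2s_0)^a\le1 .$$
Constants in $O(\cdot)$ depend only on $\alpha,\phi,\chi,\mathcal Z$, and not on these three choices. Set
$$\tau=\Big(\frac{\epsilon}{64\chi\kappa}\Big)^{1/a},\qquad r=\frac{a\tau}{40},$$
with $\epsilon$ so small that $\tau\le s_0$ and $r\le1/\chi$. Thus $r=c\kappa^{-\beta}$.

With $\sigma=s+\tau$, define
$$f(s)=(s+3r)(1+\Gamma\sigma)\,\sigma^{-a}.$$
Let $\hat f$ be obtained by replacing $\sigma^{-a}$ with $q(\sigma)$ from Lemma 4. Let $\ell_\zeta$ be the Lagrange polynomial in $z^{-1}$ that equals $1$ at $\zeta$ and $0$ at the other modes. The filters are
$$k_\zeta(z)=\epsilon\,\zeta^2z^{-1}\,\ell_\zeta(z)^2\,\hat f(1-\zeta/z).$$
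They have the stated degree, and conjugate modes give conjugate filters. Hence each $C_i$ is real and strictly proper, and the loop is well posed.

On $\mathcal E=\{|z|\ge e^{-r}\}$, the variable $s=1-\zeta/z$ satisfies $\mathrm{Re}\,s\ge-2r$ and $|s|\le3$. Therefore
$$\mathrm{Re}\,\sigma\ge\tau/2,\qquad|s|\le|\sigma|\le4,\qquad|s+3r|\ge\max\{r,|s|/4\}. \tag{4}$$
In particular, the filters have no pole in $\mathcal E$.

Regard $d=\Delta u+w_2$ as an input, and put $g=\bar Pw_1+d$. We estimate the solutions of
$$y=g-\bar PCLy,\qquad u=w_1-CLy$$
at each fixed $z\in\mathcal E\setminus\mathcal Z$.

**Near a mode.** Let $s=1-\zeta/z$ with $0<|s|\le s_0$. By (4),
$$|f(s)|\ge|s||\sigma|^{-a}/4\ge\Gamma|s|/4 .$$
The filters of the other modes are $O(\epsilon\Gamma|s|^2)$. It follows that
$$C_i=\epsilon f(s)\tilde K_i,\qquad\tilde K_i=\zeta K_{\zeta i}+O(|s|+\tau).$$
Since $s\bar P_i=\zeta^{-1}N_{\zeta i}+O(|s|)$, we have
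$$A_i:=s\bar P_i\tilde K_i=N_{\zeta i}K_{\zeta i}+O(|s|+\tau).$$
For small $s_0$, the matrix $A=\mathrm{diag}\{A_i\}$ therefore satisfies, for all $\nu\neq0$,
$$|\langle A\nu,\nu\rangle|\ge\frac{\|\nu\|^2}{2\chi},\qquad|\arg\langle A\nu,\nu\rangle|\le\alpha+c_1(|s|+\tau), \tag{5}$$
with $c_1=O(1)$.

Put $\eta=s/(\epsilon f(s))$ and $\nu=\eta^{-1}Ly$. Then $u=w_1-s\tilde K\nu$ and $y=g-A\nu$. Hence
$$\langle g,\nu\rangle=\langle A\nu,\nu\rangle+\langle y,\nu\rangle,\qquad\langle y,\nu\rangle=\eta^{-1}\langle y,Ly\rangle. \tag{6}$$

*Case $|s|\le\tau$.* Here $|\eta|\le4(2\tau)^a/\epsilon\le1/(4\chi\kappa)$. Since $\nu=\Pi\nu$ and $\|\Pi y\|\le\kappa|\eta|\|\nu\|$, we get $|\langle y,\nu\rangle|\le\|\nu\|^2/(4\chi)$. So (5) and (6) give $\|\nu\|\le4\chi\|g\|$.

*Case $\tau\le|s|\le s_0$.* Write
$$\eta=\epsilon^{-1}\sigma^a(1+\Gamma\sigma)^{-1}(1+3r/s)^{-1}.$$
By symmetry, assume $\theta=\arg\sigma\ge0$. From (4) and $|\sigma|\le2|s|$, we get $\cos\theta\ge\tau/(4|s|)$. Thus
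$$|\arg(1+3r/s)|\le5r/|s|\le\tfrac a2\cos\theta .$$
Since $\Gamma|\sigma|\le\min\{a,1\}$, we also have
$$\tfrac12\Gamma|\sigma|\sin\theta\le\arg(1+\Gamma\sigma)\le a\theta .$$
Using $\theta\le\pi/2-\cos\theta$, we obtain
$$|\arg\eta|\le\frac{a\pi}2-\frac a2\cos\theta-\frac12\Gamma|\sigma|\sin\theta\le\pi-\alpha-\phi-\frac12\Gamma|s| .$$

Take $\Gamma\ge8c_1$. By (5) and Lemma 1, the phases of the two terms of $\langle g,\nu\rangle$ in (6) differ by at most $\pi-\Gamma|s|/4$. Consequently
$$|\langle g,\nu\rangle|\ge\sin(\Gamma|s|/4)\,|\langle A\nu,\nu\rangle|\ge\frac{\Gamma|s|}{16\chi}\|\nu\|^2 .$$

In both cases,
$$\|\nu\|\le\frac{16\chi}{\Gamma\max\{|s|,\tau\}}\|g\|.$$
Since $\|\bar P\|=O(1/|s|)$, this gives $\|s\nu\|=O(\|w_1\|/\tau+\|d\|/\Gamma)$. Moreover $|f|\ge r$ by (4), so $\|\Pi y\|\le\kappa\|s\nu\|/(\epsilon r)$. For large $\Gamma$, we conclude that
$$\|u\|\le\frac{G_1}{r}\|w_1\|+\frac1{2\chi}\|d\|,\qquad\|\Pi y\|\le\frac{G_1\kappa}{r}\Big(\frac{\|w_1\|}{r}+\|d\|\Big), \tag{7}$$
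where $G_1$ is independent of $\kappa$ and $n$.

**Away from the modes.** Suppose that $|1-\zeta/z|\ge s_0$ for every $\zeta$. Then $\|\bar P\|=O(1/s_0)$ and $\|C\|=O(\epsilon\Gamma s_0^{-a})$. Choose $\epsilon$ so small that $\|\bar PCL\|\le1/2$ and $\|CL\|\le1/(4\chi)$. Then $\|y\|\le2\|g\|$, and (7) holds after enlarging $G_1$.

**Closing the loop.** In every case, $g=0$ forces $y=0$, so the linear equations are uniquely solvable. The transfer matrices from $(w_1,d)$ to $(u,\Pi y)$ are rational and bounded on $\mathcal E\setminus\mathcal Z$. They therefore have no pole in $\mathcal E$, and (7) holds for signals in the norms $\|\cdot\|_{r,T}$.

Now substitute $\|d\|_{r,T}\le\chi\|u\|_{r,T}+\|w_2\|_{r,T}$, absorb $\frac12\|u\|_{r,T}$ on the left, and let $T\to\infty$. This gives Definition 1 with $M$ at most a constant times $\kappa/r^2$. ∎

## Appendix III. Proofs of Theorems 2 and 3

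### A. Preparation

Fix a mode $\zeta$, nonreal if possible. Let $\mathbb F=\mathbb C$ if $\zeta$ is nonreal, and $\mathbb F=\mathbb R$ otherwise. Put $p_0(z)=\sum_{\zeta'\in\mathcal Z}(z-\zeta')^{-1}$.

Fix $R<1/4$ so small that the disk $|z-\zeta|\le4R$ contains no other mode and no zero of $(z-\zeta)p_0(z)$, and misses the real axis if $\zeta$ is nonreal. For $0<r\le R$, let $\mathbb D$ be the open disk with center $(1+R)\zeta$ and radius $R+r/2$. It contains $\zeta$ and lies in $|z|>e^{-r}$. Let $z_1$ be any point within $R/4$ of $(1+R+jR/2)\zeta$. Then $|z_1-\zeta|\ge R/2$ and $|\mathrm{Im}\,z_1|\ge R/4$.

A linear network that synchronizes at some rate also does so at all smaller rates. Since the bounds to be proved tend to zero, it suffices to consider $0<r\le R$. We use three facts.

**(F1)** By Harnack's inequality, every positive harmonic function $h$ on $\mathbb D$ satisfies $r\le35R\,h(\zeta)/h(z_1)$.

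**(F2)** If a uniform controller $C$ synchronizes the identical agents $p_0I$, then $C^{-1}$ exists and is finite at $\zeta$. Hence
$$H(z)=(z-\zeta)C(z)^{-1}\qquad\text{satisfies}\qquad H(\zeta)=0 .$$

Indeed, along an eigenvector of $L$ with eigenvalue $\lambda\ne0$, the transfer matrix from $w_1$ to $\Pi y$ is $T=(p_0^{-1}I+\lambda C)^{-1}$. It is finite at $\zeta$, and $C^{-1}=\lambda T(I-T/p_0)^{-1}$.

**(F3)** For each $\chi_0$ there is $\chi$, independent of $r$, with two properties. Given $z_0\in\mathbb D\setminus\{\zeta\}$ and $N\in\mathcal M(\alpha,\chi_0)\cap\mathbb F^{m\times m}$, some linear agent in $\mathcal P(\alpha,\chi)$ takes the value $N/(z_0-\zeta)$ at $z_0$. Also, every complex matrix of norm at most $\chi_0$ is the value of such an agent at $z_1$.

To see this, take the residues $N$ at $\zeta$, $\bar N$ at $\bar\zeta$, and $I$ elsewhere, with $N=I$ for the second property. Take $\Delta=D_1z^{-1}+D_2z^{-2}$. For nonreal $z_0$, the equation $\Delta(z_0)=E$ has the real solution
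$$D_1=\frac{z_0^2E-\bar z_0^2\bar E}{z_0-\bar z_0},\qquad D_2=z_0^2E-z_0D_1 .$$
The required $E$ is bounded. Hence so is the solution, both at $z_1$ and whenever $\zeta$ is nonreal. If $\zeta$ is real, the first property requires $E$ to be the value at $z_0$ of a fixed real rational function with no pole in $|z-\zeta|\le4R$. Then $D_1$ is a bounded divided difference. For real $z_0$, take $D_1=0$.

### B. Proof of Theorem 2

The lower bound follows from Theorem 1, because $\mu L$ has the same essential phase as $L$ and gap at least $\mathrm{gap}(L)/\kappa$.

For the upper bound, we may assume $b>1/4$. Choose $0<\psi'<\alpha+\phi_{\rm ess}(L)$ with $b<\beta(\psi')$. Take $D$, $\mathcal S$ and $c_0\le1$ from Lemma 5, rescaled so that $\|S\|\le\sin\psi'$ for all $S\in\mathcal S$. A small $\delta>0$ will be chosen in Step 3, depending only on these data.

Take $\chi_0$ from Lemma 3, enlarged so that $\mathcal M(\alpha,\chi_0)$ contains all $d_iI$ and $d_iS^{-1}$. Let $\chi$ be at least as large as in (F3). Suppose that $C$ attains the rate $r$ for all linear agents in $\mathcal P(\alpha,\chi)$ and all $\mu\in[1/\kappa,1]$.

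**Step 1: constraints on $H$.** Remove from $\mathbb D$ the point $\zeta$ and the finitely many poles of $C$ and $C^{-1}$. Call the remainder $\mathbb D_0$, and choose $z_1\in\mathbb D_0$.

For $z\in\mathbb D_0$ and agents as in (F3),
$$I+\mu C(z)LP(z)=H(z)^{-1}\big(H(z)+\mu LN\big).$$
The inverse of the left side is the transfer matrix from $w_1$ to $u$, which has no pole at $z$. Hence $LN+H(z)/\mu$ is nonsingular for all $N_i\in\mathcal M(\alpha,\chi_0)\cap\mathbb F^{m\times m}$.

Let $\eta$ be an eigenvalue of $SH(z)$, where $S\in\mathcal S$, with unit eigenvector $\xi$. We claim:

1. $\eta\notin[-1,-1/\kappa]$.
2. If $1/\kappa\le\|H(z)\|\le1$ and $-\eta\in\Sigma_{\psi'}$, then $|\eta|<\delta\|H(z)\|$.
3. $\|H(z_1)\|\ge R/2$.

If the first claim fails, take $\mu=-\eta$, $N_i=d_iS^{-1}$, and $x\ne0$ with $LDx=x$. Then $LN+H/\mu$ annihilates $x\otimes\xi$.

For the second, note that $\xi^*H\xi=\eta\,\xi^*S^{-1}\xi$ and $\xi^*S^{-1}\xi\ge1$. If the claim fails, Lemma 3 applies to $H/\mu$ with $\mu=\|H\|$.

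For the third, suppose that $C(z_1)$ has an eigenvalue $\lambda$ with $|\lambda|\ge1$. Agents with $P_i(z_1)=-d_iI/\lambda$ then make $I+CLP$ singular at $z_1$. So $\rho(C(z_1))<1$, which gives $\|C(z_1)^{-1}\|>1$.

**Step 2: a barrier function.** The map
$$\omega(\eta)=\frac{\eta+1/\kappa}{\eta+1}$$
sends the complement of $[-1,-1/\kappa]$ into $\mathbb C\setminus(-\infty,0]$, and satisfies $|\arg\omega|\le|\arg(\eta+1/\kappa)|$. On the slit plane, define
$$F(\omega)=\omega^{1/4}\big(1+\varepsilon\,\omega^{-1/2}\big)^{-p},\qquad p=2b-\tfrac12>0 .$$
Choose $\varepsilon>0$ so small that $|\arg F(\omega)|\le\pi/3$ for $|\omega|\ge\delta$. Since $\mathrm{Re}\,\omega^{-1/2}>0$,
$$|\arg F(\omega)|\le b\,|\arg\omega|,\qquad F(|\omega|)\le|F(\omega)|\le2^{p/2}F(|\omega|). \tag{8}$$
Also, $F(t)/t^{1/4}$ increases for $t>0$.

By the first claim, the function
$$\Phi(z)=\sum_{S\in\mathcal S}\mathrm{tr}\,(F\circ\omega)\big(SH(z)\big)$$
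is holomorphic on $\mathbb D_0$. It is a sum of $F(\omega(\eta))$ over $J=m|\mathcal S|$ eigenvalues.

**Step 3: positivity.** Fix $z\in\mathbb D_0$, and let $\Omega$ be the largest of the $J$ numbers $|\omega(\eta)|$. By Lemma 5,
$$\Omega\ge\frac{c_0t-1/\kappa}{2}\qquad\text{whenever }0\le t\le\min\{1,\|H\|\}. \tag{9}$$
Put $\theta_0=\max\{\pi/3,\ b(\pi-\psi')\}<\pi/2$. Call an eigenvalue *bad* if $|\arg F(\omega(\eta))|>\theta_0$. We show that bad eigenvalues contribute little.

A bad eigenvalue has $|\omega|<\delta$ and $|\arg\omega|>\pi-\psi'$. The latter implies $-\eta\in1/\kappa+\Sigma_{\psi'}$. Thus
$$-\eta\in\Sigma_{\psi'},\qquad|\eta|\ge\frac{\sin\psi'}{\kappa},\qquad\|H\|\ge\frac{|\eta|}{\|S\|}\ge\frac1\kappa .$$

If $\|H\|>1$, then (9) gives $\Omega\ge c_0/4$ for large $\kappa$.

If $\|H\|\le1$, the second claim gives $|\eta|<\delta\|H\|$, and hence $1/\kappa<\delta\|H\|/\sin\psi'$. For $\delta\le\frac12c_0\sin\psi'$, it follows that
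$$|\omega|\le\frac{4\delta\|H\|}{\sin\psi'},\qquad\Omega\ge\frac{c_0\|H\|}{4}.$$

In either case, a bad eigenvalue has $|\omega|\le c_2\delta\,\Omega$, where $c_2=16/(c_0\sin\psi')$. Fix $\delta$ so small that
$$c_2\delta<1,\qquad J\,2^{p/2}(c_2\delta)^{1/4}\le\tfrac12\cos\theta_0 .$$
An eigenvalue attaining $\Omega$ is then not bad, and contributes at least $F(\Omega)\cos\theta_0$ to $\mathrm{Re}\,\Phi$. By (8), the bad eigenvalues together subtract at most half of this. The remaining ones contribute positively. Therefore
$$\mathrm{Re}\,\Phi(z)\ge\tfrac12F(\Omega)\cos\theta_0>0. \tag{10}$$

**Step 4: conclusion.** Isolated singularities of a holomorphic function with positive real part are removable. So $h=\mathrm{Re}\,\Phi$ is positive and harmonic on $\mathbb D$. By (F2),
$$h(\zeta)=J\,F(1/\kappa)\le J\varepsilon^{-p}\kappa^{-b}.$$
At $z_1$, the third claim and (9) give $\Omega\ge c_0R/8$ for large $\kappa$. By (10), $h(z_1)$ is then bounded below by a positive constant independent of $\kappa$ and $C$. Now (F1) gives $r\le G\kappa^{-b}$. ∎

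### C. Proof of Theorem 3

If $K(\zeta)$ is singular, then by (F2) the identical agents $p_0I$ are not synchronized.

Otherwise, let $\lambda$ be an eigenvalue of $\zeta K(\zeta)^{-1}$, and choose $\pi/2<\psi'<\alpha+\phi_{\rm ess}(L)$. The sector $\Sigma_{\psi'}$ has opening greater than $\pi$, so there is $s_*$ with $\mathrm{Re}\,s_*>0$ and $-s_*\lambda\in\Sigma_{\psi'}$. Scale $s_*$ so that $H=s_*\zeta K(\zeta)^{-1}$ has norm one. Lemma 3 gives matrices $N_i$ for which $LN+H$ is singular.

Give agent $i$ the residues $N_i$ at $\zeta$, $\bar N_i$ at $\bar\zeta$, and $I$ elsewhere, and take $\Delta_i=0$. With $z=\zeta(1+\epsilon s)$,
$$\det\big(I+\epsilon K(z)L\bar P(z)\big)\ \longrightarrow\ \det\Big(I+\frac{K(\zeta)LN}{\zeta s}\Big)\qquad(\epsilon\to0),$$
locally uniformly in $s\ne0$. The limit vanishes at $s_*$, but not identically.

By Hurwitz's theorem, for all small $\epsilon$ the transfer matrix from $w_1$ to $u$ has a pole in $|z|>1$. Since $u=w_1-\epsilon KL\Pi y$ and $K$ is stable, the transfer matrix from $w_1$ to $\Pi y$ has this pole too. ∎

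## Appendix IV. Proof of Theorem 4

We use the preparation of Appendix III with $\zeta$ nonreal. Take $\chi$ from (F3) with $\chi_0=1/\cos\alpha$. Let $\mathcal F$ be the set of scalar functions $p(z)$ of the form used there, with residue $e^{j\theta}$ at $\zeta$, $|\theta|\le\alpha$, and with $pI\in\mathcal P(\alpha,\chi)$.

**Step 1: the networks.** Fix $k\ge3$ with $\cot(\pi/k)\ge\tan\phi$, and put $\rho_0=\frac12(1-\cos(2\pi/k))$. Consider a ring of $k$ nodes with forward and backward weights $\gamma(1\pm t)/2$, where $0\le\gamma\le1/2$ and $|t|\le1$. Its Laplacian is normal, with eigenvalues
$$\gamma\big(1-\cos(2\pi l/k)-jt\sin(2\pi l/k)\big).$$
Their phases are extreme at $l=\pm1$. Hence every $\lambda'\in\Sigma_\phi$ with $|\lambda'|\le\rho_0$ is the eigenvalue with $l=1$ of a ring whose numerical range lies in $\Sigma_\phi$. Define
$$\Lambda=\{1/\kappa+\lambda':\ \lambda'\in\Sigma_\phi,\ |\lambda'|\le\rho_0\},\qquad\mathcal G=\{(z-\zeta)\lambda p(z):\ \lambda\in\Lambda,\ p\in\mathcal F\}.$$
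Each $g\in\mathcal G$ is holomorphic on $\mathbb D$, and $g(\zeta)\ne0$.

Given finitely many members of $\mathcal G$, take the corresponding ring for each, and place the agent $pI$ at its nodes. Join all $n$ nodes by a complete graph with weights $1/(n\kappa)$. The resulting graph is balanced, and its Laplacian lies in $\mathcal L(\phi,\kappa)$.

Each ring carries an eigenvector with eigenvalue $\lambda$, on which the agents act as the scalar $p$. Suppose that a uniform controller attains the rate $r$. The argument of (F2) gives $H(\zeta)=0$. Along the same eigenvector, the transfer matrix from $w_2$ to $u$ is
$$-\lambda(z-\zeta)\big(H(z)+g(z)I\big)^{-1},$$
and it has no pole in $\mathbb D$.

Regard $Q_z(\eta)=\det(\eta I-H(z))$ as a polynomial in $\eta$ up to a scalar factor. Clearing denominators makes $z\mapsto Q_z$ a holomorphic map $\mathbb D\to\mathbb P^m$, whose $m$ roots move continuously on the Riemann sphere. We have shown that, for each of the chosen $g$,
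$$Q_\zeta(\eta)=\eta^m,\qquad Q_z(-g(z))\ne0\quad\text{for all }z\in\mathbb D. \tag{11}$$

**Step 2: passing to a limit.** Suppose that each of these networks can be synchronized at rate $r$ by some uniform controller. Choose a dense sequence in $\mathcal G$ that begins with $2m+1$ distinct multiples of $g_0=(z-\zeta)p_0$. Let $Q^{(l)}$ satisfy (11) for its first $l$ members.

For $l\ge2m+1$, the polynomials $\eta\mapsto Q^{(l)}_z(g_0(z)\eta)$ never vanish at $2m+1$ fixed distinct points. The corresponding hyperplanes are in general position, and $g_0$ has no zero in $\mathbb D$. By Lemma 6, a subsequence of $Q^{(l)}$ converges locally uniformly to a holomorphic map $Q$.

By Hurwitz's theorem, $Q$ satisfies (11) for each member of the sequence, since the value at $\zeta$ rules out identical vanishing. A second application extends (11) to all of $\mathcal G$.

**Step 3: the estimate.** By (F3) and (11), the roots of $Q_z$ avoid $-\Theta$, where
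$$\Theta=\{e^{j\theta}\lambda:\ |\theta|\le\alpha,\ \lambda\in\Lambda\}.$$
For the same reason, the roots of $Q_{z_1}$ have modulus at least $\rho_0R/2$.

Put $\psi=\alpha+\phi$ and $k_1=1/(\kappa\sin\psi)$, or $k_1=1/\kappa$ if $\psi=0$. For large $\kappa$, every $\xi\in k_1+\Sigma_\psi$ with $|\xi|\le\rho_0/2$ belongs to $\Theta$. Indeed, $|\xi|\ge1/\kappa$, which settles the case $|\arg\xi|\le\alpha$. If $\arg\xi>\alpha$, then $\lambda'=e^{-j\alpha}\xi-1/\kappa$ has positive imaginary part, and
$$\mathrm{Im}(e^{-j\phi}\lambda')\le-k_1\sin\psi+1/\kappa=0 .$$
So $\lambda'\in\Sigma_\phi$. The case $\arg\xi<-\alpha$ is symmetric.

Let $\omega(\eta)=(\eta+k_1)/(\eta+k_2)$, where $k_2$ is a small constant and $\kappa$ is so large that $k_1<k_2$. The set where $|\arg\omega|\ge\pi-\psi$, together with $-k_1$ and $-k_2$, lies in $-(k_1+\Sigma_\psi)$ and within $O(k_2)$ of the origin. For small $k_2$, it thus lies in $-\Theta$. Hence the function
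$$h(z)=\mathrm{Re}\sum_{\eta\text{ root of }Q_z}\omega(\eta)^\beta,\qquad\omega(\infty)=1,$$
is positive and harmonic on $\mathbb D$.

We have $h(\zeta)=m(k_1/k_2)^\beta$. If $k_2$ is small compared with $\rho_0R$, then $h(z_1)\ge m/2$. By (F1), $r\le G'\kappa^{-\beta}$, with $G'$ independent of $\kappa$ and $r$.

For $r=2G'\kappa^{-\beta}$, the supposition of Step 2 is therefore false. One of the networks of Step 1 has the required property, with $G=2G'$. ∎
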